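\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\algf}{\mathcal{F}}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\DeclareMathOperator{\Rec}{Rec}

\begin{document}

\title{Approximate Average Consensus with Triple-Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ anonymous agents that broadcast over a directed, time-varying network, strongly connected in every round, and that know neither $n$ nor their out-degrees. For fixed accuracy and failure probability, Charron-Bost and Lambein-Monette estimate the average of the inputs in linear time with $\bigo{\log\log n}$ bits per agent, by rounding random numbers on a logarithmic scale. We ask how much coarser this scale can be, and how much memory the problem needs.

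We give an algorithm with $\bigo{\log\log\log n}$ bits of memory that converges in $n^{1+o(1)}$ rounds. It tosses strongly biased coins in every round. Against an adaptive adversary, this memory is optimal among polynomial-time algorithms. More generally, for every non-decreasing time bound $T$ between $n^{1+\Omega(1)}$ and $2^{\sqrt n}$, the optimal memory against an adaptive adversary is $\Theta(\log T^*(n))$ bits, where $T^*(n)$ is the number of iterations of $T$ that lead from a constant to $n$.

For algorithms that see only the set of messages they receive, we show that $\Omega(\log\log n)$ bits remain necessary in two cases: when all randomness is drawn at the start, and when only fair coins are used and convergence is required within $2^{\sqrt n}$ rounds against an adaptive adversary that also staggers the starts.
\end{abstract}

\maketitle

\section{Introduction}

In the \emph{average consensus} problem, each of $n$ agents holds an input $\theta_u\in[0,1]$ and an estimate $x_u$. All estimates must eventually stay within $\varepsilon$ of $\theta:=\frac1n\sum_u\theta_u$. We study this problem for anonymous agents that communicate by broadcast over a directed graph which changes from round to round but is always strongly connected. The agents have no bound on $n$ and do not know who hears them.

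Deterministic algorithms cannot solve it~\cite{HT15}. Charron-Bost and Lambein-Monette~\cite{CL18} gave a Monte Carlo solution in linear time: agents draw exponential random numbers, round them to powers of a constant, and flood the minima. For fixed accuracy and failure probability, this takes $\bigo{\log n}$ quantization levels and $\bigo{\log\log n}$ bits.

Those bits record the order of magnitude of $n$. That information cancels in the ratio which the agents output, and the output itself can be written with a constant number of bits. It is therefore natural to ask whether a coarser scale would do. How many bits must an agent keep in order to compute the average within a given time?

\subsection{Contribution}

All asymptotic statements are for fixed accuracy $\varepsilon$ and failure probability $\eta$. As in~\cite{CL18}, agents have private random oracles of unlimited precision, and memory bounds hold with probability $1-\eta$. Memory means the state kept between rounds.

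We first show that $\bigo{\log\log\log n}$ bits suffice, for both memory and messages, with convergence time $n^{1+\bigo{1/\log\log n}}$ (Theorem~\ref{theo:alg}). In our algorithm the rounded minimum plays no part in the estimate. It only sets the rate at which agents volunteer samples of their inputs, and a very rough value is enough for this purpose.

Our main result determines the trade-off between time and memory against an \emph{adaptive} adversary, which sees the states before choosing each graph. Let $T$ be non-decreasing, with $n^{1+\gamma}\le T(n)\le 2^{\sqrt n}$ for some $\gamma>0$ and all large $n$. Then
\[
	\Theta(\log T^*(n)) \text{ bits}
\]
are necessary and sufficient for convergence in time $T(n)$, where $T^*(n)$ counts the iterations of $T$ needed to reach $n$ from a constant (Theorem~\ref{theo:main}). The lower bound applies to arbitrary algorithms, including those that count the messages they receive. Table~\ref{table} gives some values.

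The analysis in~\cite{CL18} is stated for an oblivious adversary. Its convergence result also holds against an adaptive one, since the limit depends only on the initial draws. Our algorithm works against both kinds of adversary, but the lower bound of Theorem~\ref{theo:main} uses adaptivity.

\begin{table}[ht]
\caption{Memory per agent against an adaptive adversary}\label{table}
\centering
\begin{tabular}{llll}
\toprule
Result & Time & Bits & Restrictions\\
\midrule
Ref.~\cite{CL18} & $\bigo{n}$ & $\bigo{\log\log n}$ & \\
Theorem~\ref{theo:alg} & $n^{1+o(1)}$ & $\bigo{\log\log\log n}$ & \\
Theorem~\ref{theo:main} & $n^a$, $a>1$ & $\Theta(\log\log\log n)$ & \\
Theorem~\ref{theo:main} & $2^{(\log n)^a}$, $a>1$ & $\Theta(\log\log\log\log n)$ & \\
Theorem~\ref{theo:main} & $2^{n^a}$, $0<a\le\frac12$ & $\Theta(\log\log^* n)$ & \\
Proposition~\ref{prop:initial} & any & $\Omega(\log\log n)$ & set-based, initial draws only\\
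Theorem~\ref{theo:fair} & $\bigo{n}$ to $2^{\sqrt n}$ & $\Theta(\log\log n)$ & set-based, fair coins,\\
 & & & staggered starts\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

Estimating a size or a sum from the extremes of random numbers goes back to Flajolet and Martin~\cite{FM85} and Cohen~\cite{Coh97}. The method was applied to gossip in~\cite{MS06} and to dynamic networks in~\cite{KLO10}, and it was combined with logarithmic rounding in~\cite{Osh12,CL18}. We know of no earlier polynomial-time algorithm for our setting that uses $o(\log\log n)$ bits.

Deterministic computation is possible when agents have more information. Di Luna and Viglietta obtain linear time with bidirectional links~\cite{DV22}, and with directed links when there are leaders and agents learn their out-degrees~\cite{DV26}. With bidirectional links and the ability to count messages, one-bit messages already allow general computations~\cite{BDV26}.

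Parzych and Daymude~\cite{PD24} prove memory lower bounds for deterministic terminating broadcast in anonymous dynamic networks. Like theirs, our adversary maintains connectivity by giving up control of a few agents in each round. We must continue for far more than $n$ rounds, so these agents have to be reused.

Fanti, Holden, Peres, and Ranade~\cite{FHPR19} found a triple-logarithmic memory threshold for a different question, namely majority consensus with a linear number of uniformly random pairwise contacts. Their lower bound, like Doty's timing theorem~\cite{Dot14}, shows that all reachable states quickly become abundant. Lemma~\ref{lemma:fill} is an argument of this kind. Levels whose populations decrease doubly exponentially appear in leader election for population protocols~\cite{GS18}.

\subsection{Random oracles}

Small transition probabilities are known to compensate for a lack of memory, for instance in hypothesis testing~\cite{HC70} and in collective search~\cite{LLNR14}. Our algorithm relies on them throughout its execution, and we show that this feature matters.

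Call an algorithm \emph{set-based} if it ignores the multiplicities of messages, as ours and those of~\cite{CL18} do. A set-based algorithm that draws random numbers only at the start needs $\Omega(\log\log n)$ bits, even on a fixed complete graph (Proposition~\ref{prop:initial}). Thus the bound of~\cite{CL18} is optimal in its class. The same lower bound holds for set-based algorithms that use only fair coins, with work space counted as memory, if they converge within $2^{\sqrt n}$ rounds against an adaptive adversary that staggers the starts (Theorem~\ref{theo:fair}).

\subsection*{Organization}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:alg} analyzes the algorithm, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:coins} treats restricted oracles, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

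\subsection{Computation model}

States are non-negative integers. An \emph{algorithm} consists of the following data, none of which depends on $n$:
\begin{itemize}
\item a distribution $\iota(\theta_u)$ of the initial state for each input;
\item a distribution $\delta(q,\mu)$ of the next state for each state $q$ and finite multiset $\mu$ of states;
\item an estimate $x(q)$ for each state $q$.
\end{itemize}
In round $t\ge1$, an adversary chooses a strongly connected directed graph $G_t$ on the set $V$ of agents. Each agent, in state $q$ say, \emph{hears} the multiset $\mu$ of the states of its in-neighbors other than itself. It then draws its next state from $\delta(q,\mu)$, independently of the other agents. Since messages are states, a bound on memory is also a bound on messages. The algorithm is \emph{set-based} if $\delta(q,\mu)$ depends only on $q$ and on the set of states that occur in $\mu$ or equal $q$.

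An \emph{oblivious} adversary fixes all graphs in advance. An \emph{adaptive} adversary chooses $G_t$, possibly at random, knowing the execution up to the end of round $t-1$. Unless stated otherwise, adversaries are adaptive and all agents start together. With \emph{staggered starts}, the adversary activates each agent at the end of one of the rounds $0,\dots,n$, and the agent then draws its initial state. Before that, it is \emph{passive}: it sends a null message and ignores what it hears. This is a restricted form of the asynchronous starts of~\cite{CL18}.

Fix $\varepsilon,\eta\in(0,1/2)$, and let $T,S:\N\to\N$ with $S$ non-decreasing. An algorithm is \emph{correct in time $T$ with $S$ states} if, for every $n$ beyond some constant $n_*$, all inputs, and every adversary, the following hold together with probability at least $1-\eta$:
\begin{itemize}
\item every state that ever occurs is smaller than $S(n)$;
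\item from the end of round $T(n)$ onward, every estimate is within $\varepsilon$ of $\theta$.
\end{itemize}
Its \emph{memory} is $\lceil\log_2S(n)\rceil$ bits.

Given $N$, we \emph{truncate} such an algorithm by replacing, in each of its distributions, every outcome $q\ge S(N)$ with a most likely outcome below $S(N)$. The two algorithms behave identically until the first replacement. Hence the truncation has $S(N)$ states and is still correct for $n_*\le n\le N$.

\subsection{Directed graphs}

If every agent repeatedly keeps the largest value it holds or hears, then all agents hold the maximum after $n-1$ rounds. Indeed, by strong connectivity, the set of its holders grows in every round until it is $V$.

A set of vertices of a directed graph is \emph{closed} if no edge leaves it. A \emph{terminal component} is a closed strongly connected component. Every non-empty closed set in a finite graph contains one, and a terminal component that meets a closed set is contained in it.

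Consider a strongly connected graph with at least one edge, and let $d$ be the greatest common divisor of its cycle lengths. Its vertices split into non-empty \emph{cyclic classes} indexed by $\mathbb{Z}/d\mathbb{Z}$, and every edge raises the index by one. We use the following classical bound.

\begin{lemma}[Schwarz~\cite{Sch70}]\label{lemma:schwarz}
If such a graph has $r$ vertices and $L\ge(r-1)^2+1$, then there is a walk of length exactly $L$ from every vertex of class $i$ to every vertex of class $i+L$.
\end{lemma}

\subsection{Time bounds and tail bounds}

A non-decreasing function $T:\N\to\N$ is \emph{admissible} if there are $\gamma>0$ and an integer $x_0\ge2$ such that $x^{1+\gamma}\le T(x)\le2^{\sqrt x}$ for all $x\ge x_0$. Writing $T^{(j)}$ for its $j$-th iterate, we set
\[
	T^*(n):=\min\{j\ge0: T^{(j)}(x_0)\ge n\}.
\]
Each iteration raises its argument at least to the power $1+\gamma$. Thus, for integers $a\ge2$,
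\begin{equation}\label{eq:star}
	T^*(T(x))\le T^*(x)+1,\qquad T^*(x^a)\le T^*(x)+\bigo{\log a}.
\end{equation}

We use two standard inequalities~\cite{BLM13}. A sum of independent indicators with mean at least $2a$ is smaller than $a$ with probability at most $e^{-a/4}$ (Chernoff). The average of $\ell$ independent indicators differs from its mean by more than $\alpha$ with probability at most $2e^{-2\ell\alpha^2}$ (Hoeffding).

\section{Randomized algorithm}\label{sec:alg}

A \emph{scale} is an unbounded increasing sequence of reals $1\le N_0<N_1<\cdots$. Let $\kappa(x):=\min\{k:N_k\ge x\}$. Set $\ell:=\lceil2\ln(8/\eta)/\varepsilon^2\rceil$, and let $c$ be the least power of two with $c\ge8(\ell+2)/\eta$.

The algorithm $\algf$ is given in Algorithm~\ref{alg:f}. As in~\cite{CL18}, the agents flood a rounded extreme of random numbers. This gives them a common \emph{level} $k$, for which $N_k\ge n$ is likely. Each agent \emph{fires} with a probability so small that successive firings in the network are at least $n$ rounds apart. A firing agent adds one sample of its own input to a running total, which then has time to reach everybody. The firing agents are uniformly distributed whatever the graphs are, and nobody has to count rounds.

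\begin{algorithm}[ht]
\caption{The algorithm $\algf$, code for agent $u$}\label{alg:f}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_u\in[0,1]$
\State $\theta'_u\gets\lfloor c\,\theta_u\rfloor/c$
\State Draw $\nu_u$ uniformly from $(0,1)$.
\State $(k_u,i_u,z_u)\gets(\kappa(c/\nu_u),0,0)$
\For{each round}
	\State Send $(k_u,i_u,z_u)$.
	\State $(k_u,i_u,z_u)\gets$ lexicographic maximum of this triple and those received
	\If{$i_u<\ell$ and a coin of bias $1/(cN_{k_u}^2)$ shows heads}
		\State Draw a bit $b$ with mean $\theta'_u$.
		\State $(i_u,z_u)\gets(i_u+1,z_u+b)$
	\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The state of agent $u$ is $(k_u,i_u,z_u,\theta'_u)$, and its estimate is $z_u/\ell$. We number the states in order of increasing level.

\begin{prop}\label{prop:alg}
Let $n\ge1$ and $k:=\kappa(c^2n)$. Against any adaptive adversary, with or without staggered starts, the following holds with probability at least $1-\eta$. The algorithm $\algf$ uses only its first $(k+1)(\ell+1)^2(c+1)$ states, and after at most $2c^2N_k^2/n$ rounds all estimates are equal, constant, and within $\varepsilon$ of $\theta$.
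\end{prop}

\begin{proof}
Draw all random numbers in advance. Let $\nu:=\min_u\nu_u$, so that the largest level is $K:=\kappa(c/\nu)$. We have $\Pr[\nu>c/n]\le e^{-c}\le1/c$ and $\Pr[\nu<1/(cn)]\le1/c$. Hence, except with probability $2/c\le\eta/4$,
\[
	N_K\ge n\quad\text{and}\quad K\le k.
\]
We condition on such a value of $K$, which gives the bound on the states. Set $p:=1/(cN_K^2)$, so that $n^2p\le1/c$.

For each agent $u$ and round $t$, let $\xi_{u,t}$ be uniform in $(0,1)$ and let $b_{u,t}$ be a bit with mean $\theta'_u$, all independent. The coin of $u$ in round $t$ shows heads when $\xi_{u,t}\le1/(cN_{k_u}^2)$, and $u$ then uses the bit $b_{u,t}$. Call $(u,t)$ a \emph{tick} if $\xi_{u,t}\le p$. Let $\tau_1<\tau_2<\cdots$ be the rounds that contain a tick, and choose $u_j$ uniformly among the agents that tick in round $\tau_j$. By symmetry, the $u_j$ are independent and uniform in $V$. None of these variables depends on the adversary. We consider three events.

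\emph{Spacing.} There is no tick in the first $2n$ rounds, and for each $j\le\ell$ there is exactly one tick in the rounds $\tau_j,\dots,\tau_j+n-1$. Order the pairs $(u,t)$ by round and then by agent. The pairs that follow the first tick of round $\tau_j$ are ticks independently with probability $p$. So this event fails with probability at most $(\ell+2)n^2p\le\eta/4$.

\emph{Speed.} We have $\tau_\ell\le c/(np)$. A round contains a tick with probability $1-(1-p)^n\ge np/2$, so $\mathbb{E}[\tau_\ell]\le2\ell/(np)$. By Markov's inequality, this event fails with probability at most $2\ell/c\le\eta/4$.

\emph{Accuracy.} The sums $Z_j:=b_{u_1,\tau_1}+\dots+b_{u_j,\tau_j}$ satisfy $|Z_\ell/\ell-\theta|\le\varepsilon$. Their terms are independent, with mean $\frac1n\sum_u\theta'_u$, which is within $1/c\le\varepsilon/2$ of $\theta$. By Hoeffding's inequality, this event fails with probability at most $2e^{-\ell\varepsilon^2/2}\le\eta/4$.

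Suppose that all three events hold. An agent at level $K$ fires only at a tick, and all agents are active by the end of round $n$. Hence all of them hold $(K,0,0)$ at the end of round $2n$. Suppose that all hold $(K,j-1,Z_{j-1})$ just before round $\tau_j$, where $j\le\ell$. Then $u_j$ creates the triple $(K,j,Z_j)$, which reaches everybody by the end of round $\tau_j+n-1$, before any other firing. By induction, all agents hold $(K,\ell,Z_\ell)$ from the end of round $\tau_\ell+n-1$ onward. Finally, $\tau_\ell+n\le c^2N_K^2/n+n\le2c^2N_k^2/n$.
\end{proof}

\begin{theo}\label{theo:alg}
With the scale $N_k:=\exp(\exp\sqrt k)$, the algorithm $\algf$ is correct in time $n^{1+\bigo{1/\log\log n}}$ with $2\log_2\log\log n+\bigo{1}$ bits of memory. This holds against adaptive adversaries, with or without staggered starts.
\end{theo}

\begin{proof}
Let $x:=c^2n$, so that $k:=\kappa(x)=\lceil(\ln\ln x)^2\rceil$. Since $N_{k-1}<x$ and $\sqrt k-\sqrt{k-1}\le1/\sqrt k$, we have $\ln N_k\le e^{1/\sqrt k}\ln x$. Thus $N_k=n^{1+\bigo{1/\log\log n}}$, and Proposition~\ref{prop:alg} applies.
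\end{proof}

A longer time allows a coarser scale.

\begin{prop}\label{prop:upper}
For every admissible $T$, there is a scale for which $\algf$ is correct in time $T$ with $\bigo{T^*(n)}$ states.
\end{prop}

\begin{proof}
Take a large constant $N_0\ge x_0$, and set
\[
	y_k:=\lfloor N_k/c^2\rfloor,\qquad N_{k+1}:=\sqrt{y_kT(y_k)/(2c^2)}.
\]
Since $T(y)\ge y^{1+\gamma}$, we have $N_{k+1}\ge N_k^{1+\gamma/3}$ for all $k$ if $N_0$ is large enough. If $k:=\kappa(c^2n)\ge1$, then $y_{k-1}\le n$. The time in Proposition~\ref{prop:alg} is then $y_{k-1}T(y_{k-1})/n\le T(n)$.

For large $N_0$, we also have $y_{k+1}\ge\max\{\lceil N_k\rceil,2c^2\}$ for all $k$, and so $N_{k+2}^2\ge T(\lceil N_k\rceil)$. Choose an integer $r$ with $(1+\gamma/3)^r\ge2$. Then $N_{k+2+r}\ge T(\lceil N_k\rceil)$, and therefore $\kappa(c^2n)\le(r+2)\,T^*(c^2n)=\bigo{T^*(n)}$.
\end{proof}

\section{Lower bound}\label{sec:lower}

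An algorithm with few states has few relevant probabilities, so there is a wide range of magnitudes that contains none of them. We choose $n$ inside this range, where every transition is either easy to provoke or too rare to happen. We then show that the adversary can keep the same state alive for two very different input assignments.

\subsection{Weights}

Fix an algorithm with a finite set $Q$ of $S$ states, and let $R:=S2^S$. We use only the inputs $0$ and $1$.

A \emph{move} is a triple $(q,U,q')$, where $q,q'\in Q$ and $U\subseteq Q$ has one or two elements. Its \emph{weight} is the minimum of
\[
	\max\{\,|\mu|,\ 1/\delta(q,\mu)(q')\,\}
\]
over all multisets $\mu$ whose set of elements is $U$. Here $1/0=\infty$. A multiset that attains the minimum is a \emph{witness} of the move. The weight of $q$ as an initial state for the input $b$ is $1/\iota(b)(q)$. In all, there are at most $S^4+2S$ weights.

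\begin{prop}\label{prop:gap}
Let $m\ge\max\{R,8\}$ be an integer, let $n:=m^{100R^2}$, and let $t^*$ be an integer with $n\le t^*\le2^{\sqrt n}$. Suppose that no weight lies in $(m,(t^*)^4]$. Then there is a state $q^*$ with the following property. Whenever each of the inputs $0$ and $1$ is held by at least $n/m$ of the $n$ agents, some adaptive adversary ensures, with probability at least $1-2/n$, that an agent is in state $q^*$ at the end of round $t^*$.
\end{prop}

The proof occupies the rest of this subsection and the next three. It faces two obstacles. Some states may die out whatever the adversary does, and the order of their extinctions can reveal the average. Moreover, strong connectivity forces some agents in each round to hear messages that the adversary would rather withhold. We therefore isolate a set of states that can sustain itself and can reabsorb the disturbed agents. We keep it populated while the other states are eliminated.

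Set $\lambda:=m^{R^2}$. We will use $n=\lambda^{100}$, $\lambda\ge m^4\ge8^4$, and $\max\{2,S\}\le R\le m$.

Call a move or an initial state \emph{legal} if its weight is at most $m$. In all our graphs, each agent will hear one or two distinct states, from fewer than $n$ agents. By the assumption on weights, each illegal outcome then has probability less than $(t^*)^{-4}$. A most likely outcome has probability at least $1/S$ and is therefore legal. We replace every illegal outcome with a most likely one. This changes the distribution of the first $t^*$ rounds by at most $nS(t^*+1)/(t^*)^4\le1/n$ in total variation, and it decreases the probability of no legal outcome. \emph{From now on, only legal outcomes occur.} We must reach $q^*$ with failure probability at most $1/n$.

For a non-empty $M\subseteq Q$, call $q'$ an \emph{$M$-successor} of $q$ if some move $(q,U,q')$ with $U\subseteq M$ is legal. Every state has an $M$-successor, namely a most likely outcome of hearing a single message from $M$.

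To \emph{steer an agent by $M$}, the adversary chooses uniformly an $M$-successor of its state, and makes the agent hear a fixed witness of such a move. This is possible whenever $m$ other agents are available as senders in each state of $M$. The choices are independent across agents and rounds. A steered agent always moves to an $M$-successor, and it moves to each of them with probability at least $1/(Sm)\ge m^{-2}$.

Connectivity is provided by a few unsteered agents, called \emph{hubs}.

\begin{lemma}\label{lemma:hubs}
Suppose that there are at least $m$ hubs, and that the edges into all other agents have been chosen so that each of them is reachable from a hub. Then the edges into the hubs can be chosen so that the graph is strongly connected and each hub hears one or two distinct states.
\end{lemma}

\begin{proof}
Join the hubs in a directed cycle. Assign a different hub to each $q\in Q$, and let it also hear all other agents in state $q$. Every agent then reaches the cycle and is reachable from it.
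\end{proof}

\subsection{Populating the states}

Let $Y_0$ be the set of states that are legal initial states for the input $0$ or $1$. Let $Y_{t+1}$ be the set of $Y_t$-successors of the states in $Y_t$. There are integers $t_0\ge0$ and $h\ge1$ with $t_0+h\le2^S$ and $Y_{t_0+h}=Y_{t_0}$.

\begin{lemma}\label{lemma:fill}
Except with probability $e^{-\lambda}$, the adversary can ensure that, at the end of round $t_0$, all agents are in $Y_{t_0}$ and every state of $Y_{t_0}$ is held by at least $\lambda^{97}$ agents.
\end{lemma}

\begin{proof}
Let $a_t:=n\,m^{-3(t+1)}$, which is at least $\lambda^{97}$ for $t\le R$. We maintain that, at the end of round $t$, all agents are in $Y_t$ and each state of $Y_t$ is held by at least $a_t$ agents. Initially, the expected number of holders of a state of $Y_0$ is at least $n/m^2\ge2a_0$.

In round $t+1$, take $m$ hubs in each state of $Y_t$. Steer all other agents by $Y_t$, with the hubs as senders, and apply Lemma~\ref{lemma:hubs}. All agents move into $Y_{t+1}$. Each state of $Y_{t+1}$ is a $Y_t$-successor for at least $a_t-m\ge a_t/2$ steered agents, so its expected number of holders is at least $a_t/(2m^2)\ge2a_{t+1}$. By Chernoff's inequality, the total failure probability is at most $(R+1)S\exp(-\lambda^{97}/4)\le e^{-\lambda}$.
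\end{proof}

\subsection{Closed sets}\label{sec:closed}

To account for the period $h$, let
\[
	\Omega:=\{(q,i): 0\le i<h,\ q\in Y_{t_0+i}\},
\]
so that $|\Omega|\le R$. The second coordinate is the \emph{phase}, read modulo $h$. \emph{Time $s$} means the end of round $t_0+s$, and an agent in state $q$ at time $s$ is \emph{at} the vertex $(q,s\bmod h)$.

For $M\subseteq\Omega$, let $M_i:=\{q:(q,i)\in M\}$. Let $\Gamma_M$ be the directed graph on $\Omega$ with an edge from $(q,i)$ to $(q',i+1)$ whenever $q'$ is an $M_i$-successor of $q$. A set is \emph{$M$-closed} if it is closed in $\Gamma_M$. It is then $M'$-closed for all $M'\subseteq M$. Let $\Rec(M)$ be the union of the terminal components of $\Gamma_M$.

If $M$ meets every phase, then every vertex has an outgoing edge in $\Gamma_M$, and every non-empty $M$-closed set meets every phase. Steering by $M$ then means steering by $M_i$ in phase $i$. It defines a Markov chain on $\Omega$ whose transitions are the edges of $\Gamma_M$, each with probability at least $m^{-2}$.

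A set $C$ is \emph{self-closed} if it is $C$-closed. A non-empty self-closed set meets every phase, because each state $q$ has a $\{q\}$-successor. A \emph{core} is a minimal non-empty self-closed set. Intersections of self-closed sets are self-closed. Hence cores are pairwise disjoint, and a core that meets a self-closed set is contained in it. By minimality, a core $C$ is a terminal component of $\Gamma_C$.

Starting from $X_0:=\Omega$ and $B_{-1}:=\Omega$, define for $j\ge0$:
\begin{itemize}
\item $B_j$, a terminal component of $\Gamma_{X_j}$ contained in $B_{j-1}$;
\item $D_j$, the union of the cores contained in $B_j$;
\item $X_{j+1}:=B_j\cup\big(X_j\cap\Rec(D_j)\big)$.
\end{itemize}
In stage $j$ of the construction, all agents will lie in $X_j$ and the hubs will lie in $B_j$. Messages from $D_j$ will drive everybody into $X_{j+1}$.

\begin{lemma}\label{lemma:chain}
The sets $X_j$, $B_j$, and $D_j$ are well defined, meet every phase, and are non-increasing in $j$. We have $D_j\subseteq B_j\subseteq X_{j+1}$, and both $B_j$ and $X_j$ are $D_j$-closed. Moreover, there is $J\le R$ such that $W:=X_J\setminus B_J$ is a possibly empty union of terminal components of $\Gamma_{D_J}$.
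\end{lemma}

\begin{proof}
Suppose that $B_{j-1}$ meets every phase, is contained in $X_j$, and is $X_j$-closed. This is true for $j=0$. Then $B_j$ exists and meets every phase. It is an $X_j$-closed subset of $X_j$, so it is self-closed and contains a core. Hence $D_j$ meets every phase, and $D_j\subseteq B_j\subseteq X_{j+1}\subseteq X_j$. In particular, $B_j$ is $X_{j+1}$-closed and $D_j$-closed, and the induction continues. The sets $D_j$ are non-increasing because the $B_j$ are.

The set $X_0$ is $D_0$-closed. If $X_j$ is $D_j$-closed, then so is $X_{j+1}$, being formed from $D_j$-closed sets by union and intersection. It is then also $D_{j+1}$-closed.

Finally, $X_{J+1}=X_J$ for some $J\le R$, and then $W\subseteq\Rec(D_J)$. Since $X_J$ and $B_J$ are $D_J$-closed, a terminal component of $\Gamma_{D_J}$ that meets $W$ lies in $X_J$ and avoids $B_J$.
\end{proof}

All these sets depend only on the algorithm and on $m$, and not on the input assignment.

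\subsection{The adversary}\label{sec:adversary}

Assume the conclusion of Lemma~\ref{lemma:fill}. At time $0$, the adversary forms disjoint \emph{teams}. Each team has a \emph{home} $A$ and a steering set $M$, such that $A$ is a terminal component of $\Gamma_M$:
\begin{itemize}
\item the \emph{main team} has home $B_J$ and is steered by $X_J$;
\item each terminal component of $\Gamma_{D_J}$ in $W$ is the home of a \emph{protected team}, steered by $D_J$;
\item each core $C\subseteq B_0\setminus B_J$ is the home of a \emph{temporary team}, steered by $C$.
\end{itemize}
Each team receives $\lambda^{96}$ agents at every phase-$0$ vertex of its home. There are at most $2R\le\lambda$ teams, so enough agents are available. All other agents are \emph{free}. A team is \emph{stocked} if it has at least $m$ members at every vertex of its home in the current phase.

The execution is divided into stages $0,\dots,J$. Each stage $j<J$ lasts $\lambda^4$ rounds, and stage $J$ lasts until round $t^*$. Note that $t_0+R\lambda^4<t^*$. At the start of stage $j$, the temporary teams whose homes are not contained in $B_j$ are dissolved, and their members become free. In particular, none remains in stage $J$. A round of stage $j$ is played as follows.
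\begin{enumerate}
\item At each vertex of $D_j\cup B_J$ in the current phase, choose $m$ hubs. Take them from the main team if the vertex is in $B_J$, and otherwise from the temporary team whose home contains it.
\item Steer the free agents by $D_j$. Steer every team member that is not a hub by the steering set of its team. Use hubs as senders, except that the messages from $W$ needed by the main team are sent by members of protected teams.
\item Complete the graph by Lemma~\ref{lemma:hubs}.
\item If $j<J$, the hubs leave their teams and become free. If $j=J$, they remain in the main team.
\end{enumerate}

These steps are possible when all existing teams are stocked. Indeed, there are between $m$ and $mS\le\lambda$ hubs. Every steering set in use, other than $X_J$, is contained in $D_j\cup B_J$, and $X_J=B_J\cup W$. Every steered agent hears either a hub or a protected agent, and protected agents hear hubs. Thus Lemma~\ref{lemma:hubs} applies.

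The adversary \emph{fails} if an existing team is not stocked, or if a stage $j<J$ ends with an agent outside $X_{j+1}$. After a failure it plays arbitrarily.

\begin{lemma}\label{lemma:confine}
Up to the first failure, all agents lie in $X_j$ throughout stage $j$. Moreover, an agent that remains in a team with home $A$ and steering set $M$ moves along the edges of $\Gamma_M$ inside $A$.
\end{lemma}

\begin{proof}
All agents are in $X_j$ when stage $j$ starts, and we argue by induction on its rounds. Free agents stay in $X_j$ because it is $D_j$-closed. Steered team members follow the edges of $\Gamma_M$ in their homes, which lie in $X_j$. A hub is in $B_j$ and hears one or two states from $X_j$. It therefore follows an edge of $\Gamma_{X_j}$ and stays in $B_j$. A hub remains a team member only when $j=J$, and then $X_j$ is the steering set of its team.
\end{proof}

\begin{lemma}\label{lemma:fail}
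The adversary fails by the end of round $t^*$ with probability at most $2e^{-\lambda}$.
\end{lemma}

\begin{proof}
We bound the probability that the first failure is of each kind.

Consider the end of a stage $j<J$. Team members are in $B_j\cup X_J\subseteq X_{j+1}$. Agents that served as hubs during the stage were released in $B_j$, and have stayed there because $B_j$ is $D_j$-closed. Every other agent has been steered by $D_j$ for $\lambda^4$ rounds, inside $X_j$. From any vertex, this chain enters the closed set $\Rec(D_j)$ within $R$ steps with probability at least $m^{-2R}\ge1/\lambda$. So the agent ends outside $X_{j+1}$ with probability at most $(1-1/\lambda)^{\lambda^3}\le e^{-\lambda^2}$. Summing over agents and stages gives at most $nRe^{-\lambda^2}\le e^{-\lambda}$.

Now fix a time $s$, a team that exists at that time, and a vertex $y$ of phase $s\bmod h$ in its home $A$. Let $M$ be its steering set, and let $L:=\min\{s,R^2\}$. We claim that, if there is no failure up to time $s-L$, then at that time at least $\lambda^{96}-\lambda^6$ members are at vertices from which $\Gamma_M$ has a walk of length $L$ to $y$.

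If $L=s$, follow $s$ edges backward from $y$ inside $A$. This leads to a vertex of phase $0$, which holds $\lambda^{96}$ members at time $0$. Otherwise $L=R^2$. Let $i$ be the cyclic class of $y$ in the subgraph of $\Gamma_M$ induced by $A$. All cycle lengths are multiples of $h$, so the class $i-s$ consists of vertices of phase $0$. It thus holds at least $\lambda^{96}$ members at time $0$. At most $R\lambda^4\cdot\lambda\le\lambda^6$ of them leave the team as hubs. By Lemma~\ref{lemma:confine}, the others are in class $i-L$ at time $s-L$, and Lemma~\ref{lemma:schwarz} proves the claim.

Condition on the execution up to time $s-L$. For each of these members, draw in advance an independent $L$-step trajectory of the steering chain, together with the witnesses it uses. Let the agent follow this trajectory until it is made a hub or a failure occurs. This does not change the distribution of the execution. The expected number of trajectories that end at $y$ is at least
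\[
	(\lambda^{96}-\lambda^6)\,m^{-2R^2}\ge2\lambda^{93}.
\]
Except with probability $\exp(-\lambda^{93}/4)$, at least $\lambda^{93}$ of them do. At most $L\lambda\le\lambda^2$ agents are made hubs during these $L$ rounds. So, unless an earlier failure occurs, at least $\lambda^{93}-\lambda^2\ge m$ members are at $y$ at time $s$.

Since $t^*\le2^{\lambda^{50}}$, the sum over times, teams, and vertices is at most
\[
	(t^*+1)\cdot2R^2\exp(-\lambda^{93}/4)\le e^{-\lambda}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Choose $q^*$ such that $(q^*,(t^*-t_0)\bmod h)\in B_J$. This choice does not depend on the inputs. By Lemmas~\ref{lemma:fill} and~\ref{lemma:fail}, the main team is stocked at the end of round $t^*$, except with probability $3e^{-\lambda}\le1/n$. In that case some agent is in state $q^*$. Restoring the illegal outcomes adds at most $1/n$ to the failure probability.
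\end{proof}

\subsection{The trade-off}

\begin{theo}\label{theo:main}
Fix $\varepsilon,\eta\in(0,1/2)$ and an admissible $T$. Against adaptive adversaries, some algorithm is correct in time $T$ with $\bigo{T^*(n)}$ states, and every algorithm that is correct in time $T$ with $S$ states has $S(n)=\Omega(T^*(n)^{1/5})$. Hence the optimal memory is $\Theta(\log T^*(n))$ bits.
\end{theo}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, fix a large $N$ and truncate the algorithm to $S:=S(N)$ states. Choose a constant integer $m_*\ge\max\{8,n_*,x_0\}$ with $1-2/m_*>2\varepsilon$. With $R=S2^S$, define
\[
	m_0:=\max\{m_*,R\},\qquad n_i:=m_i^{100R^2},\qquad m_{i+1}:=T(n_i)^4.
\]
The intervals $(m_i,m_{i+1}]$ are disjoint, so one of them with $i\le S^4+2S$ contains no weight.

Suppose that $n_i\le N$. Apply Proposition~\ref{prop:gap} with $m=m_i$ and $t^*=T(n_i)$ to two input assignments, with averages $1/m_i$ and $1-1/m_i$. For each of them, with probability at least $1-\eta-2/n_i>0$, the state $q^*$ is present at the end of round $t^*$ and all estimates are accurate. So $x(q^*)$ is within $\varepsilon$ of both averages, which contradicts the choice of $m_*$.

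Therefore $N<n_i\le m_{i+1}$. By~\eqref{eq:star}, we have $T^*(m_0)=\bigo{S}$ and $T^*(m_{j+1})\le T^*(m_j)+\bigo{\log R}$ for all $j$. Since $\log R=\bigo{S}$ and $i=\bigo{S^4}$, this gives $T^*(N)=\bigo{S^5}$.
\end{proof}

For $T(n)=\lceil n^a\rceil$ with $a>1$, we have $T^*(n)=\Theta(\log\log n)$. In particular, the memory in Theorem~\ref{theo:alg} is optimal up to a constant factor among all polynomial-time algorithms that tolerate adaptive adversaries. For the two larger time bounds in Table~\ref{table}, $T^*(n)$ is $\Theta(\log\log\log n)$ and $\Theta(\log^*n)$, respectively.

\section{Restricted oracles}\label{sec:coins}

The algorithms of~\cite{CL18} consult their oracles only at the start. A short argument shows that their memory cannot be reduced by more than a constant factor within this class.

\begin{prop}\label{prop:initial}
A set-based algorithm with random initial states and deterministic transitions needs $\Omega(\log n)$ states to be correct in any time bound, even if the graph is complete in every round.
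\end{prop}

\begin{proof}
Truncate the algorithm to $S(N)$ states. On the complete graph, the set of states present after any round is a function of the set of initial states. Fix an integer $g$ with $(g-1)/(g+1)>2\varepsilon$. Draw two infinite sequences of independent initial states, one for each of the inputs $0$ and $1$. Let $Z(a,b)$ be the set formed by the first $a$ terms of the former and the first $b$ terms of the latter.

If $Z(g^j,g^j)=Z(g^{j+1},g^{j+1})$, then $Z(g^{j+1},g^j)=Z(g^j,g^{j+1})$. The two corresponding executions then have the same estimates, but their averages are $1/(g+1)$ and $g/(g+1)$, so one of them is incorrect. This event therefore has probability at most $2\eta$ whenever $n_*\le(g+1)g^j\le N$. On the other hand, the non-decreasing sequence of sets $Z(g^j,g^j)$ changes at most $S(N)$ times. Taking expectations gives $S(N)\ge(1-2\eta)\log_gN-\bigo{1}$.
\end{proof}

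We next allow fresh randomness, but charge for its precision. A set-based algorithm \emph{uses fair coins} if its initial states and transitions are computed by a fixed Turing machine that tosses unbiased coins. The machine reads its arguments from a read-only tape, with the set of messages given as a sorted list, and leaves the result on its work tape. Work space counts as memory: the event in the definition of correctness also requires that at most $\lceil\log_2S(n)\rceil$ work cells are ever used.

\begin{theo}\label{theo:fair}
Fix $\varepsilon,\eta\in(0,1/2)$. Consider set-based algorithms that use fair coins, against adaptive adversaries with staggered starts. One of them is correct in time $\bigo{n}$ with $\bigo{\log\log n}$ bits of memory, and every one that is correct in time $\lfloor2^{\sqrt n}\rfloor$ needs $\Omega(\log\log n)$ bits.
\end{theo}

\begin{proof}
For the upper bound, run $\algf$ with $N_k=2^k$. The initial level is then $\log_2c$ plus the number of fair tosses up to the first head. An agent at level $k$ fires when $2k+\log_2c$ tosses all show heads, and the bit $b$ takes $\log_2c$ tosses. Each step needs work space logarithmic in the largest level. Proposition~\ref{prop:alg} gives linear time and levels of order $\log n$.

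For the lower bound, we first remove the factor $2^S$ from Proposition~\ref{prop:gap}. Include in $Q$ two passive states $\bot_0$ and $\bot_1$, one for each input, which are both heard as the null message. Moves and their weights are defined as before, for $q$ and $q'$ active. We claim that, with staggered starts, Proposition~\ref{prop:gap} holds with $R:=S=|Q|$.

Define the successors of $\bot_b$ to be $\bot_b$ itself and the legal initial states for $b$. To steer a passive agent, the adversary chooses one of these uniformly, leaves the agent passive or activates it accordingly, and gives it any hub as an in-neighbor. Each successor again has probability at least $m^{-2}$. Start from $Y_0:=\{\bot_0,\bot_1\}$. Then $Y_0\subseteq Y_1$, so the sets $Y_t$ are non-decreasing and $Y_{S-1}=Y_{S-2}$.

Run the construction of Lemma~\ref{lemma:fill} for $t_0:=S-1\le n$ rounds, but activate all remaining passive agents in the last of these rounds. This does not lower the probability of any active outcome. Except with probability $e^{-\lambda}$, all agents then lie in $Y:=Y_{S-1}\setminus\{\bot_0,\bot_1\}$, and each state of $Y$ has at least $\lambda^{97}$ holders. All $Y$-successors of states of $Y$ lie in $Y$. Sections~\ref{sec:closed} and~\ref{sec:adversary} now apply unchanged with $h=1$ and $\Omega=Y\times\{0\}$, since $t_0\le R$ and $|\Omega|\le R$. This proves the claim.

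Fix a large $N$, and let $S:=S(N)+2$. Truncate the algorithm by aborting every computation that exceeds $\lceil\log_2S(N)\rceil$ work cells, returns a state $q\ge S(N)$, or does not halt. As before, give the probability of aborting to a most likely state below $S(N)$. For fixed arguments, the machine now has $S^{\bigo{1}}$ configurations. Any result it can return is reached by a computation that repeats no configuration. Hence every positive probability is at least $2^{-S^d}$, for a constant integer $d\ge1$. As the algorithm is set-based, multisets of size at most two suffice as witnesses. So all finite weights are at most $2^{S^d}$.

Take $m:=\max\{m_*,2^{S^d}\}$, with $m_*$ as in the proof of Theorem~\ref{theo:main}, and take $n:=m^{100S^2}$ and $t^*:=\lfloor2^{\sqrt n}\rfloor$. No finite weight exceeds $m$. If $n\le N$, the claim yields a state whose estimate is within $\varepsilon$ of both $1/m$ and $1-1/m$, which is impossible. Thus $\log N=\bigo{S^{d+2}}$, and so $\log S(N)=\Omega(\log\log N)$.
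\end{proof}

\section{Conclusion}\label{sec:conclusion}

With biased coins, agents that want the average need to know $n$ only well enough to keep their samples from overlapping. This brings the memory down from $\log\log n$ to $\log\log\log n$ bits, at the cost of a factor $n^{o(1)}$ in time. Against an adaptive adversary, coarsening the scale gives the optimal number of bits, up to a constant factor, for every admissible time bound.

Three questions remain. For strictly linear time, with unrestricted oracles and an adaptive adversary, our results place the optimal memory only between $\log\log\log n$ and $\log\log n$. We do not know whether the lower bound of Theorem~\ref{theo:main} holds against an oblivious adversary, since our construction selects senders according to their states. Finally, the lower bound of Theorem~\ref{theo:fair} uses staggered starts to eliminate the period $h$, and we do not know whether it holds when all agents start together.

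\end{document}
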